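# Fourier Features for Tropical Jacobians: Euclidean Embeddings with Polylogarithmic Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

The tropical Jacobian of a metric graph of genus $g$ is a flat torus of dimension $g$. Learning methods need its points as vectors, and some flat tori cannot be turned into vectors with distortion below order $\sqrt g$. We prove that tropical Jacobians behave exponentially better. For every metric graph, whatever its edge lengths, a finite list of weighted characters embeds the entire Jacobian in Euclidean space with distortion $\mathcal O((\log g)^{3/2})$. The list can be found in randomized polynomial time. Conversely, in every genus some Jacobian has distortion $\Omega(\log g)$ under every map into Hilbert space. The upper bound extends, with exponent $9/2$, to the torus of every zonotopal lattice.

## 1 Introduction

The Abel–Jacobi map $\Phi$ sends the points of a metric graph $\Gamma$, and by addition its finite point configurations, into the torus $\operatorname{Jac}(\Gamma)$. Cao and Monod (2025) developed this torus as a computational representation, and Micheli et al. (2026) use it for generative modelling. Zhang et al. (2026) evaluated the distance between the images of two points:
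$$d_{\operatorname{Jac}}(\Phi(x),\Phi(y))^2=d_\Gamma(x,y)-M_{AG}(x,y).$$
Here $d_\Gamma$ is the path metric and $M_{AG}$ is the Arakelov–Green distance, or effective resistance. Their descriptor is built from $M_{AG}$, the term whose square root is Euclidean. This leaves a basic question: can vectors represent the tropical geometry itself?

Their identity shows that the obvious attempt fails. Record the flow of a cycle through each edge as an angle. This map is locally isometric, but it places $\Phi(x)$ and $\Phi(y)$ at squared distance at most $M_{AG}(x,y)$. For two vertices joined by $g+1$ unit edges, this is $1/(g+1)$, whereas the true value is $g/(g+1)$. The distortion is therefore at least $\sqrt g$. No theorem about general flat tori can improve this order, because some tori require it (Khot and Naor, 2006).

Write $c_2(X)$ for the least distortion of an embedding of $X$ into Hilbert space. Our central result is
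$$c\log g\ \le\ \sup_{\Gamma\text{ of genus }g}c_2(\operatorname{Jac}(\Gamma))\ \le\ C(\log g)^{3/2}\qquad(g\ge2).$$
Throughout, $c$ and $C$ denote positive absolute constants.

The paper makes three contributions.

- **Euclidean features for every Jacobian.** We construct a feature map of distortion $\mathcal O((\log g)^{3/2})$ on the whole torus. It depends only on the graph, and evaluating it involves no lattice search (Theorem 3.1).
- **A lower bound for all feature maps.** Distortion $\Omega(\log g)$ is necessary, even with unit edge lengths (Theorem 4.1). A factor $\sqrt{\log g}$ remains between our two bounds.
- **All zonotopal lattices.** Polylogarithmic distortion holds for the integral kernel of every totally unimodular matrix, with every diagonal inner product (Theorem 4.2).

## 2 Related Work

**Embeddings of flat tori.** Khot and Naor (2006) posed the problem and proved the worst-case lower bound $\Omega(\sqrt g)$. Haviv and Regev (2013) gave polynomial upper bounds, which Agarwal, Regev and Tang (2020) improved to $\mathcal O(\sqrt{g\log g})$. We know of no better earlier bound for tropical Jacobians as a class. Heimendahl et al. (2022) describe optimal embeddings by an infinite semidefinite program over characters. Blum-Smith et al. (2025) list the few lattices whose distortion is known exactly. Bourgain's (1985) theorem handles the images of the vertices, but a net of the whole torus can have exponentially many points.

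**Transport and routing.** Random hierarchical partitions (Calinescu et al., 2005; Fakcharoenphol et al., 2004) embed transportation distances into $L_1$ (Charikar, 2002). Räcke (2008) turned them into oblivious routings by duality, and Englert and Räcke (2009) treated $L_p$ costs. We use both the partitions and the duality. Our cost is linear for small flows and quadratic for large ones, so we need a sequence of routings and control of their differences. The telescoping that combines them is modelled on the equivalence of the $K$- and $J$-methods of interpolation (Bergh and Löfström, 1976).

**Lower bounds and regular matroids.** Our lower bound combines the expander obstruction of Linial, London and Rabinovich (1995) with a sum over multiples of one displacement. A similar sum appears for the Heisenberg group in Austin, Naor and Tessera (2013). McCormick et al. (2021) solve the closest vector problem on zonotopal lattices in polynomial time. To embed their tori, we carry the localization of electrical flows (Schild et al., 2018; Gurel-Gurevich et al., 2026) through Seymour's (1980) decomposition. Knauer (2026) uses that decomposition in a related way for cycle bases.

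## 3 Methodology

The construction has three ingredients. First, distance to the lattice is bounded by a convex flow cost. Second, characters measure how far the flow across a cut exceeds a threshold. Third, a *ladder* of routings bounds the flow cost by a sum of such excesses. Appendix A contains the proofs, and Table 1 there locates each one.

### 3.1 Tropical Jacobians and Fourier Features

Let $G=(V,E)$ be a connected oriented model of $\Gamma$, with $m$ edges, lengths $\ell_e>0$ and boundary map $\partial$. Loops and parallel edges are allowed. Put
$$Z=\ker\partial,\qquad \Lambda=Z\cap\mathbb Z^E,\qquad \|z\|_\ell^2=\sum_e\ell_ez_e^2,\qquad \rho(z)=\min_{\lambda\in\Lambda}\|z-\lambda\|_\ell .$$
Then $\operatorname{Jac}(\Gamma)=Z/\Lambda$, with $g=\dim Z$ and $d_{\operatorname{Jac}}(z,z')=\rho(z-z')$.

More generally, a subspace $Z\subset\mathbb R^E$ is *regular* if it is the kernel of a totally unimodular matrix. The lattice $\Lambda$ with the norm $\|\cdot\|_\ell$ is then called *zonotopal*. Lemmas 3.2 and 3.3 and Theorem 3.6 are stated for all regular $Z$.

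**Theorem 3.1 (Euclidean embedding).** *Let $\Gamma$ have genus $g\ge2$. There are finitely many $j\in\{0,\pm1\}^E$ and numbers $\alpha_j>0$ such that $F(z)=(\alpha_je^{2\pi \mathrm i\,j\cdot z})_j$ satisfies*
$$d_{\operatorname{Jac}}(z,z')\le\|F(z)-F(z')\|_2\le C(\log g)^{3/2}\,d_{\operatorname{Jac}}(z,z')$$
*for all $z,z'\in\operatorname{Jac}(\Gamma)$. A randomized algorithm finds such an $F$. The number of features and the expected number of real-number operations are polynomial in $m$ and $\log(\ell_{\max}/\ell_{\min})$.*

Here $j\cdot z$ is the unweighted dot product. Since $F$ does not depend on a data set, Gaussian kernels, random projections and Euclidean nearest-neighbour structures can be applied to it directly.

Let $|t|_{\mathbb T}$ be the distance from $t$ to $\mathbb Z$. A *Fourier energy* is a function
$$\psi(z)=\sum_{j\in\{0,\pm1\}^E}w_j\,|j\cdot z|_{\mathbb T}^2,\qquad w_j\ge0 .$$
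A vector $H\in\mathbb R_{\ge0}^E$ is a *budget* for $\psi$ if $\psi(z)\le\sum_eH_ez_e^2$ for all $z\in Z$. We seek a Fourier energy $\psi\ge\rho^2$ whose budget is a small multiple of $\ell$.

### 3.2 From Distance to Flow Cost

For $z\in Z$, subtract a nearest integer from each coordinate to obtain $\varepsilon=\varepsilon(z)\in[-\frac12,\frac12]^E$. This vector is usually not in $Z$, and the cost of repairing it is what the edge angles miss. Define
$$\omega(t)=\begin{cases}0,&0\le t\le 1/(4m),\\ 1+\min(t,m),&t>1/(4m),\end{cases}\qquad \varphi(t)=\int_0^t\omega .$$

**Lemma 3.2 (Rounding).** *For every $z\in Z$ and every real vector $f\in\varepsilon(z)+Z$,*
$$\rho(z)^2\le2\sum_e\ell_e|z_e|_{\mathbb T}^2+12\sum_e\ell_e\varphi(|f_e|).$$

The two cutoffs in $\omega$ will make the distortion independent of the edge lengths.

### 3.3 Characters Attached to a Cut

A *cut* is a nonzero vector $u\in\{0,\pm1\}^E$ with $u\cdot z=0$ for all $z\in Z$. For a cut, $u\cdot\varepsilon(z)$ is an integer of absolute value at most $m/2$.

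Put $L=\log_2(2m)$. Given $\sigma\in\mathbb R^E_{>0}$, define *capacities* at each level $i\in\mathbb Z$ by
$$x^i_e=\min(2^i\sigma_e,\ 4^i\sigma_e^2).\tag{1}$$
They satisfy $2x^i\le x^{i+1}\le4x^i$. For any sequence of capacities we write $|u|_i=\sum_e|u_e|x^i_e$.

**Lemma 3.3 (Excess across a cut).** *Let $K\ge L$, and use the capacities (1). For every cut $u$ and level $i$ there is a Fourier energy $\psi_{u,i}$ with a budget $H$ such that*
$$\psi_{u,i}(z)\ge\Big(|u\cdot\varepsilon(z)|-\frac{|u|_i}{K}\Big)_+\quad(z\in Z),\qquad \sum_e\sigma_e^2H_e\le96K\,4^{-i}|u|_i .$$

Apart from the edge angles, the characters in $\psi_{u,i}$ are random subsets of the cut.

### 3.4 Ladders of Routings

A *routing* is a linear map $A:\mathbb R^E\to\mathbb R^E$ with $AZ=0$ and $Ay-y\in Z$ for all $y$. On a graph, it chooses a flow with the same boundary as $y$, knowing only that boundary.

**Definition 3.4 (Ladder).** Let $x^{i_0},\dots,x^{i_1}\in\mathbb R^E_{>0}$ satisfy $2x^i\le x^{i+1}\le4x^i$. A *ladder* consists of finite lists $\mathcal R_i$ and $\mathcal C_i$ of pairs $(u,r)$, where $u$ is a cut and $r\in\mathbb R^E$, with the following properties.

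1. The map $A_i=\sum_{(u,r)\in\mathcal R_i}ru^\top$ is a routing.
2. For $i<i_1$, we have $A_{i+1}-A_i=\sum_{(u,r)\in\mathcal C_i}ru^\top$, and every $r$ in this sum lies in $Z$. The list $\mathcal C_{i_1}$ is empty.

Let $\mathcal L_i$ be the concatenation of $\mathcal R_i$ and $\mathcal C_i$. The *load* at level $i$ is the vector $\sum_{(u,r)\in\mathcal L_i}|u|_i\,|r|$. We say that $Z$ *has $K$-ladders* if every such sequence of capacities admits a ladder with load at most $Kx^i$ at every level.

**Proposition 3.5 (Ladders in graphs).** *The cycle space of a connected graph has $CL$-ladders.*

### 3.5 The Feature Map

**Theorem 3.6 (From ladders to features).** *Suppose that $Z$ is regular and has $K$-ladders, where $K\ge L$. For every choice of lengths there is a Fourier energy $\psi$ with $\rho^2\le\psi\le CK^2L\rho^2$. Consequently $c_2(Z/\Lambda)\le CK\sqrt L$.*

For a fixed $\sigma$, the energy we use is
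$$\psi_\sigma(z)=2\sum_e\ell_e|z_e|_{\mathbb T}^2+24\sum_i\sum_{(u,r)\in\mathcal L_i}(p^i\cdot|r|)\,\psi_{u,i}(z),\qquad p^i_e=\ell_e\,\omega(10x^i_e).\tag{2}$$

**Algorithm 1 (Fourier features of a tropical Jacobian).**

1. **Reduction.** Contract the bridges and suppress the vertices of degree two.
2. **Ladders.** For each query $(\sigma_e^2)_e$ made by the averaging procedure of Lemma A.1, build a ladder for the capacities (1).
3. **Characters.** Form the energy (2) and answer the query with its budget.
4. **Output.** Average these energies to obtain weights $w_j$, and return $F$ with $\alpha_j=\sqrt{w_j}/4$.

## 4 Lower Bound and Extension

**Theorem 4.1 (Logarithmic distortion is necessary).** *For every $g\ge2$ there is a graph $\Gamma$ of genus $g$, with unit edge lengths, such that $c_2(\operatorname{Jac}(\Gamma))\ge c\log g$.*

The example is an expander whose edges are replaced by bundles of parallel edges. The expansion and the bundles each contribute a factor $\sqrt{\log g}$.

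**Theorem 4.2 (Zonotopal lattices).** *The torus of every zonotopal lattice of rank $g\ge2$ has an embedding by finitely many weighted characters with distortion at most $C(\log g)^{9/2}$.*

This class includes the lattices of Voronoi's first kind.

## 5 Conclusion

The metric of a tropical Jacobian can be represented by computable vectors with polylogarithmic loss, and a logarithmic loss cannot be avoided. The same is true of zonotopal tori, which separates them from general flat tori. We have not determined the exact exponent of $\log g$ for Jacobians. It lies between $1$ and $3/2$.

## References

- Agarwal, Regev, Tang (2020). Nearly optimal embeddings of flat tori. arXiv:2005.00098.
- Aprile, Fiorini (2019). Regular matroids have polynomial extension complexity. arXiv:1909.08539.
- Austin, Naor, Tessera (2013). Sharp quantitative nonembeddability of the Heisenberg group into superreflexive Banach spaces. *Groups Geom. Dyn.*
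- Bergh, Löfström (1976). *Interpolation Spaces.*
- Blum-Smith, Derksen, Mixon, Qaddura, Vose (2025). Estimating the Euclidean distortion of an orbit space. arXiv:2506.04425.
- Bourgain (1985). On Lipschitz embedding of finite metric spaces in Hilbert space. *Israel J. Math.*
- Calinescu, Karloff, Rabani (2005). Approximation algorithms for the 0-extension problem. *SIAM J. Comput.*
- Cao, Monod (2025). Computing the tropical Abel–Jacobi transform and tropical distances for metric graphs. Preprint.
- Charikar (2002). Similarity estimation techniques from rounding algorithms. *STOC.*
- Englert, Räcke (2009). Oblivious routing for the $L_p$-norm. *FOCS.*
- Fakcharoenphol, Rao, Talwar (2004). A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.*
- Goranci, Henzinger, Räcke, Sachdeva, Sricharan (2023). Electrical flows for polylogarithmic competitive oblivious routing. arXiv:2303.02491.
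- Gurel-Gurevich, Nachmias, Sachdeva (2026). A tight bound on localization of electrical flows. Preprint.
- Haviv, Regev (2013). The Euclidean distortion of flat tori. *J. Topol. Anal.*
- Heimendahl, Lücke, Vallentin, Zimmermann (2022). A semidefinite program for least distortion embeddings of flat tori into Hilbert spaces. arXiv:2210.11952.
- Hoory, Linial, Wigderson (2006). Expander graphs and their applications. *Bull. AMS.*
- Khot, Naor (2006). Nonembeddability theorems via Fourier analysis. *Math. Ann.*
- Knauer (2026). Logarithmic basis number of graphs and regular matroids. arXiv:2609.02080.
- Linial, London, Rabinovich (1995). The geometry of graphs and some of its algorithmic applications. *Combinatorica.*
- McCormick, Peis, Scheidweiler, Vallentin (2021). A polynomial time algorithm for solving the closest vector problem in zonotopal lattices. *SIAM J. Discrete Math.*
- Micheli, Cao, Monod, Bhatt (2026). Generative modeling on metric graphs via neural optimal transport. arXiv:2606.16273.
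- Oxley (2011). *Matroid Theory*, 2nd ed.
- Räcke (2008). Optimal hierarchical decompositions for congestion minimization in networks. *STOC.*
- Schild, Rao, Srivastava (2018). Localization of electrical flows. *SODA.*
- Schrijver (1986). *Theory of Linear and Integer Programming.*
- Seymour (1980). Decomposition of regular matroids. *J. Combin. Theory Ser. B.*
- Zhang, Xu, Zhou, Cao, Zhang (2026). CLEARMIND: Closed-form Laplacian embeddings of Arakelov–Green resistance for morphological intrinsic neuronal distances. arXiv:2608.04460.

## A Mathematical Foundations and Proofs

**Table 1: Location of the proofs.**

| Statement | Section |
|---|---|
| Rounding (Lemma 3.2) | A.2 |
| Excess across a cut (Lemma 3.3) | A.3 |
| Ladders in graphs (Proposition 3.5) | A.4 |
| The embedding (Theorems 3.6 and 3.1) | A.5 |
| Lower bound (Theorem 4.1) | A.6 |
| Zonotopal lattices (Theorem 4.2) | A.7 |

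### A.1 Standing conventions

Absolute values and inequalities of vectors and matrices are entrywise. The complement $Z^\perp$ refers to the unweighted dot product. We use three classical facts about a regular subspace $Z=\ker B$ (Schrijver, 1986; Oxley, 2011).

- **(R1)** The space $Z^\perp$ is regular. Every $y\in Z$ is a sum of at most $m$ positive multiples of vectors $v\in Z\cap\{0,\pm1\}^E$ that are *conformal* to $y$, meaning $v_ey_e>0$ whenever $v_e\ne0$.
- **(R2)** (Hoffman–Kruskal.) For integral $d,a,b$, the polytope $\{w:Bw=d,\ a\le w\le b\}$ has integral vertices.
- **(R3)** (Heller.) The space $Z$ is the row space of a totally unimodular matrix with $g=\dim Z$ rows. Up to sign, this matrix has at most $g(g+1)/2$ distinct nonzero columns.

We also use the multiplicative weights method, in the following form.

**Lemma A.1 (Averaging).** *Let $b\in\mathbb R^N_{>0}$. Suppose that every query $\lambda\in\mathbb R^N_{>0}$ receives a response $X\ge0$ with $\lambda\cdot X\le\lambda\cdot b$. Then there are $T=\lceil2N\ln(2N)\rceil$ adaptive queries whose responses have mean at most $5b$. These queries satisfy $1/N\le\lambda_ab_a\le2$.*

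*Proof.* Rescale so that $b=\mathbf 1$. Let $S$ be the sum of the responses so far. Let $p$ be the probability vector proportional to $(e^{S_a/2N})_a$, and query $p+\mathbf 1/N$.

The response satisfies $p\cdot X\le2$ and $X_a\le2N$. Since $e^t\le1+2t$ on $[0,1]$, the sum $\sum_ae^{S_a/2N}$ grows by a factor of at most $1+2/N$. After $T$ rounds, $S_a/2N\le\ln N+2T/N$, so $S_a/T\le5$. ∎

### A.2 Rounding a real flow

*Proof of Lemma 3.2.* Suppose $w\in\varepsilon+Z$ is integral. Then $z-(\varepsilon-w)$ is integral and lies in $Z$. Hence
$$\rho(z)^2\le\|\varepsilon-w\|_\ell^2\le2\|\varepsilon\|_\ell^2+2\|w\|_\ell^2 .$$
It suffices to find such a $w$ with $\|w\|_\ell^2\le6\sum_e\ell_e\varphi(|f_e|)$.

*Large coordinates.* Among the $f'\in\varepsilon+Z$ with $|f'|\le|f|$, choose one minimizing $\|f'-\varepsilon\|_1$. Write $f'-\varepsilon=\sum_kt_kv_k$ as in (R1).

If some $t_k>\frac12$, then $f'$ is nonzero and has the sign of $v_k$ on the support of $v_k$. Subtracting a small multiple of $v_k$ would then contradict minimality. So every $t_k\le\frac12$, and $|f'_e|\le\frac12+\frac m2\le m$.

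*Small coordinates.* The vector $B\varepsilon=B(\varepsilon-z)$ is integral. By (R2), $f'$ is the mean of a random integral $w\in\varepsilon+Z$ with $\lfloor f'\rfloor\le w\le\lceil f'\rceil$. Thus
$$\mathbb Ew_e^2\le|f'_e|+|f'_e|^2,\qquad \mathbb P(w_e\ne0)\le|f'_e| .$$
With probability at least $\frac12$, the vector $w$ vanishes on all coordinates with $|f'_e|\le1/(2m)$. Conditioning on this event yields an outcome with
$$\|w\|_\ell^2\le2\sum_{e:\,|f'_e|>1/(2m)}\ell_e\big(|f'_e|+|f'_e|^2\big).$$
For $1/(2m)<t\le m$ we have $\varphi(t)\ge\int_{t/2}^t(1+s)\,ds\ge(t+t^2)/3$. Since $\varphi$ is nondecreasing and $|f'|\le|f|$, the claim follows. ∎

### A.3 Measuring the excess across a cut

*Proof idea.* The fractional vector $u/q$ vanishes on $Z$ and detects $u\cdot\varepsilon$ modulo $q$. A random integral approximation of $u/q$ does both approximately, and it defines a character.

*Proof of Lemma 3.3.* Put $s_e=2^i\sigma_e$. Call $e$ *light* if $s_e\le1$ and *heavy* otherwise. Thus $x^i_e=s_e^2$ on light coordinates and $x^i_e=s_e$ on heavy ones.

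Fix a power of two $q\in[2,2m]$. Let $(\zeta_e)$ be pairwise independent Bernoulli variables of mean $1/q$. Random affine functions over a field of order $2^a\in[2m,4m]$ provide them on a sample space of size $\mathcal O(m^2)$. Set $j_e=u_e\zeta_e$ on light coordinates and $j_e=0$ on heavy ones, and put $\Delta=j-u/q$.

The light coordinates of $\Delta$ are centred and uncorrelated, and the heavy ones are deterministic. For every $y\in\mathbb R^E$, Cauchy–Schwarz therefore gives
$$\mathbb E(\Delta\cdot y)^2\le\frac1q\sum_{\text{light}}|u_e|y_e^2+\frac1{q^2}\Big(\sum_{\text{heavy}}u_ey_e\Big)^2\le\sum_eH^q_ey_e^2,\tag{3}$$
where
$$H^q_e=\frac{|u_e|}q\quad(e\text{ light}),\qquad H^q_e=\frac{|u|_i\,|u_e|}{q^2s_e}\quad(e\text{ heavy}).$$
These weights satisfy
$$\sum_es_e^2H^q_e\le\frac{|u|_i}q+\frac{|u|_i^2}{q^2}.\tag{4}$$

Define the Fourier energy
$$\psi^q(z)=2\,\mathbb E|j\cdot z|_{\mathbb T}^2+2\sum_eH^q_e|z_e|_{\mathbb T}^2 .$$
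On $Z$ we have $j\cdot z=\Delta\cdot z$, so (3) shows that $4H^q$ is a budget for $\psi^q$.

Next, $j\cdot z\equiv j\cdot\varepsilon=u\cdot\varepsilon/q+\Delta\cdot\varepsilon\pmod1$. It follows that $|u\cdot\varepsilon/q|_{\mathbb T}\le|j\cdot z|_{\mathbb T}+|\Delta\cdot\varepsilon|$. Squaring and applying (3) with $y=\varepsilon$ gives
$$\psi^q(z)\ge|u\cdot\varepsilon/q|_{\mathbb T}^2 .$$

Put $\theta=|u|_i/K$. Let $\psi_{u,i}=\sum_q8q\,\psi^q$, summed over the powers of two with $\max(2,\theta)\le q\le2m$. There are at most $L$ terms.

Suppose the integer $t=|u\cdot\varepsilon|$ exceeds $\theta$. Then $1\le t\le m/2$, so the power of two with $2t\le q<4t$ occurs in the sum. Its term is at least $8q/16\ge t$. This proves the lower bound on $\psi_{u,i}$.

Finally, $H=32\sum_qqH^q$ is a budget for $\psi_{u,i}$. By (4),
$$4^i\sum_e\sigma_e^2H_e\le32\Big(L|u|_i+\frac{2|u|_i^2}\theta\Big)\le96K|u|_i .\qquad∎$$

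### A.4 Constructing ladders

We recall the partition estimate of Fakcharoenphol, Rao and Talwar (2004), with its proof.

**Lemma A.2 (Random centres).** *On an $n$-point metric space $(V,d)$ there are random maps $c_k:V\to V$, for $k\in\mathbb Z$, such that $d(v,c_k(v))\le2^k$ and*
$$\sum_k2^k\,\mathbb P\big(c_k(v)\ne c_k(w)\big)\le2(1+\ln n)\,d(v,w).$$
*The map $c_k$ is the identity when $2^k$ is below the least positive distance. It is constant when $2^{k-1}$ exceeds the diameter.*

*Proof.* Choose $R$ uniformly in $[2^{k-1},2^k]$ and order $V$ uniformly at random. Let $c_k(v)$ be the first point of the closed ball $B(v,R)$. The sum in the statement equals
$$2\int_0^\infty\frac{|B(v,R)\,\triangle\,B(w,R)|}{|B(v,R)\cup B(w,R)|}\,dR .$$
List the points by distance from $\{v,w\}$. The $t$-th point belongs to the symmetric difference for a set of radii of measure at most $d(v,w)$. For these radii the union has at least $t$ points. Summing $1/t$ gives the bound. ∎

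*Proof idea for Proposition 3.5.* At each level, route a vertex through its centres at successive scales. The routes at two adjacent levels differ by one quadrilateral per scale. A quadrilateral depends on only four centres, so it rarely changes across an edge.

*Proof of Proposition 3.5.* Ladders can be averaged by concatenating their lists and scaling the vectors $r$, and this averages their loads. By Lemma A.1 it suffices, given $\lambda^i\in\mathbb R^E_{>0}$, to find a ladder with
$$\sum_i\sum_{(u,r)\in\mathcal L_i}|u|_i\,(\lambda^i\cdot|r|)\le CL\sum_i\lambda^i\cdot x^i .\tag{5}$$

*Comparable metrics.* Put $\mu^i=\sum_{i'}8^{-|i-i'|}\lambda^{i'}$. Then $\mu^i\ge\lambda^i$ and $\frac18\mu^i\le\mu^{i+1}\le8\mu^i$. Since $x^i\le4^{|i-i'|}x^{i'}$,
$$\sum_i\mu^i\cdot x^i\le3\sum_i\lambda^i\cdot x^i .\tag{6}$$
Let $d_i$ be the path metric for the lengths $\mu^i$. Let $P_i(v,w)$ be the signed edge vector of a fixed $d_i$-geodesic from $v$ to $w$.

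Apply Lemma A.2 to each $d_i$ to obtain maps $c_{i,k}$. Choose $k_0<k_1$ so that all $c_{i,k_0}$ are the identity and all $c_{i,k_1}$ are constant. For a vertex $v$, define
$$\begin{aligned}
R_{i,k}(v)&=P_i\big(c_{i,k+1}(v),c_{i,k}(v)\big),\\
Q_{i,k}(v)&=P_i\big(c_{i,k}(v),c_{i+1,k}(v)\big),\\
\square_{i,k}(v)&=R_{i+1,k}(v)-R_{i,k}(v)+Q_{i,k+1}(v)-Q_{i,k}(v).
\end{aligned}$$
The boundaries of the four paths in $\square_{i,k}(v)$ cancel, so it lies in $Z$. The triangle inequality and the comparability of the lengths give
$$\mu^i\cdot|R_{i,k}(v)|\le3\cdot2^k,\qquad \mu^i\cdot|\square_{i,k}(v)|\le(24+3+18+9)\,2^k=54\cdot2^k .\tag{7}$$

*The routings.* Set
$$A_iy=\sum_v(\partial y)(v)\sum_{k=k_0}^{k_1-1}R_{i,k}(v).$$
The inner sum is a walk from a fixed root to $v$, and $\sum_v(\partial y)(v)=0$. Hence $\partial A_iy=\partial y$, and $A_i$ is a routing.

We have $Q_{i,k_0}=0$, and $Q_{i,k_1}(v)$ does not depend on $v$. Telescoping in $k$ therefore gives
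$$(A_{i+1}-A_i)y=\sum_v(\partial y)(v)\sum_{k=k_0}^{k_1-1}\square_{i,k}(v).$$

*The lists.* For each $i$ and $k_0\le k<k_1$, partition $V$ by the values of the four maps $c_{i,k}$, $c_{i,k+1}$, $c_{i+1,k}$, $c_{i+1,k+1}$. At level $i_1$ use only the first two. On each cell $S$, the vectors $R_{i,k}$ and $\square_{i,k}$ are constant.

The vector $u_S=\partial^\top\mathbf 1_S$ is zero or a cut, and $u_S\cdot y=\sum_{v\in S}(\partial y)(v)$. Whenever $u_S\ne0$, put $(u_S,R_{i,k}(S))$ in $\mathcal R_i$. If also $i<i_1$, put $(u_S,\square_{i,k}(S))$ in $\mathcal C_i$. By the two formulas above, these lists form a ladder.

*The load.* For one partition, $\sum_S|u_S|_i$ is twice the total $x^i$-capacity of the edges whose ends it separates. By (7), the expected level-$i$ term on the left of (5) is at most
$$114\sum_ex^i_e\sum_k2^k\,\mathbb P\big(\text{partition }(i,k)\text{ separates the ends of }e\big).$$
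Apply a union bound over the four maps, and then Lemma A.2. The ends of $e$ are within $\mu^i_e$ in $d_i$ and within $8\mu^i_e$ in $d_{i+1}$. Also $|V|\le m+1$. So the inner sum is at most $CL\mu^i_e$.

By (6), inequality (5) holds in expectation. After doubling $C$, it holds with probability at least $\frac12$. ∎

### A.5 Assembling the embedding

*Proof idea.* Truncate every cut coefficient in the ladder. This produces a sequence of flows whose increments have two expressions. One shows that each increment is small. The other writes it in terms of the excesses, which Lemma 3.3 measures.

*Proof of Theorem 3.6.* Fix $\sigma>0$ and use the capacities (1). Choose $i_0<i_1$ so that $x^{i_0}_e\le1/(4m)$ and $x^{i_1}_e\ge Km$ for all $e$. Take a ladder with load at most $Kx^i$, and define $\psi_\sigma$ by (2).

*Step 1: $\psi_\sigma\ge\rho^2$.* Fix $z\in Z$ and write $\varepsilon=\varepsilon(z)$. For a cut $u$, let $t_i(u)$ be the point of $[-|u|_i/K,\,|u|_i/K]$ nearest to $u\cdot\varepsilon$. Put
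$$a_i=\sum_{\mathcal R_i}t_i(u)\,r,\qquad b_i=\sum_{\mathcal R_i}\big(u\cdot\varepsilon-t_i(u)\big)r .$$
Define $a'_i$ and $b'_i$ by the same formulas over $\mathcal C_i$. Definition 3.4 and the load bound give
$$a_i+b_i=A_i\varepsilon,\qquad a'_i+b'_i=(A_{i+1}-A_i)\varepsilon\ \ (i<i_1),\qquad a_i'\in Z,\qquad |a_i|+|a'_i|\le x^i .$$
For $i<i_1$ we may therefore define
$$h_i=a_{i+1}-a_i-a'_i=b_i+b'_i-b_{i+1}.\tag{8}$$
The first expression gives $|h_i|\le x^{i+1}+x^i\le5x^i$.

Put $f^{i_0}=a_{i_0}$ and $f^{i+1}=f^i+h_i$. By induction,
$$|f^i|\le5x^i,\qquad |f^{i+1}|\le10x^i\le5x^{i+1}.$$
At level $i_1$ nothing is truncated, because $|u\cdot\varepsilon|\le m/2<|u|_{i_1}/K$. Hence
$$f^{i_1}=A_{i_1}\varepsilon-\sum_{i<i_1}a'_i\ \in\ \varepsilon+Z .$$

At level $i_0$ we have $\varphi(|f^{i_0}_e|)=0$ for every $e$. On $[0,10x^i_e]$, the function $\varphi$ has Lipschitz constant at most $\omega(10x^i_e)$. Now use the second expression in (8), together with $p^i\le p^{i+1}$:
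$$\sum_e\ell_e\varphi(|f^{i_1}_e|)\le\sum_{i<i_1}p^i\cdot|h_i|\le2\sum_i\sum_{(u,r)\in\mathcal L_i}(p^i\cdot|r|)\Big(|u\cdot\varepsilon|-\frac{|u|_i}K\Big)_+ .$$
Lemmas 3.2 and 3.3 yield $\rho(z)^2\le\psi_\sigma(z)$.

*Step 2: the budget.* Add the budgets of the terms of (2), with their coefficients. By Lemma 3.3 and the load bound, the resulting budget $H$ satisfies
$$\sum_e\sigma_e^2H_e\le2\sum_e\sigma_e^2\ell_e+24\cdot96\,K^2\sum_i4^{-i}\,p^i\cdot x^i .$$
Writing $s=2^i\sigma_e$, the contribution of $(i,e)$ to the last sum is $\sigma_e^2\ell_e$ times
$$\omega\big(10\min(s,s^2)\big)\min(1,1/s).$$
This factor is always at most $11$. It vanishes for $s^2\le1/(40m)$, and it is at most $(m+1)/s$. Since $s$ doubles with $i$, its sum over $i$ is at most $CL$. Therefore
$$\sum_e\sigma_e^2H_e\le CK^2L\sum_e\sigma_e^2\ell_e .$$

*Step 3: averaging.* Apply Lemma A.1 with queries $\lambda_e=\sigma_e^2$ and responses $H$. An average $\psi$ of the energies $\psi_\sigma$ then has budget $CK^2L\,\ell$, and it still dominates $\rho^2$. Since $\psi$ is $\Lambda$-periodic, evaluating the budget inequality at a shortest representative gives $\psi\le CK^2L\rho^2$.

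Finally, $4|t|_{\mathbb T}\le|e^{2\pi \mathrm it}-1|\le2\pi|t|_{\mathbb T}$. With $\alpha_j=\sqrt{w_j}/4$ we obtain
$$\psi(z-z')\le\|F(z)-F(z')\|_2^2\le\tfrac{\pi^2}4\,\psi(z-z').\qquad∎$$

*Proof of Theorem 3.1.* Cycles vanish on bridges and are constant along unbranched paths. Contracting bridges and suppressing vertices of degree two therefore preserves the Jacobian. A character of the reduced model transfers back by choosing one edge from each merged path.

The reduced model has minimum degree at least three, so $m\le3g-3$ and $L=\mathcal O(\log g)$. Proposition 3.5 and Theorem 3.6 give the distortion bound.

For the running time, put $J=\log(2m\,\ell_{\max}/\ell_{\min})$. The bounds on the queries in Lemma A.1 show that $\mathcal O(J)$ levels $i$ suffice for each $\sigma$. Applied inside Proposition 3.5, they show that $\mathcal O(J)$ scales $k$ suffice as well. Both averaging procedures thus make polynomially many queries.

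Each inner query is answered by sampling ladders until the checkable inequality (5) holds. This takes at most two trials in expectation. A sampled ladder has at most $2|V|$ pairs for each $(i,k)$, and each pair contributes $\mathcal O(Lm^2)$ characters. ∎

### A.6 The lower bound

*Proof idea.* Consider the $k$-th multiple of the displacement along an edge of an expander. A Lipschitz map gives these multiples squared lengths whose sum against $1/k^2$ is bounded on average. Expansion extends this bound to typical pairs of vertices. For such pairs, the true squared distances are of order $k\log n$.

*Proof of Theorem 4.1.* For each large even $n$, take a cubic expander $G_0$ on $n$ vertices (Hoory et al., 2006). It has $m_0=3n/2$ edges and average distance at least $c\log n$. Every map $\chi$ from its vertices to Hilbert space satisfies
$$\operatorname*{avg}_{v,w}\|\chi(v)-\chi(w)\|^2\le C\operatorname*{avg}_{vw\in E(G_0)}\|\chi(v)-\chi(w)\|^2 .\tag{9}$$

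Let $\Gamma$ be obtained by replacing each edge with a bundle of $n$ parallel, equally oriented unit edges. Its genus is at most $3n^2/2$. Let $\operatorname{pr}$ be the orthogonal projection onto $Z$. Then $\Phi(w)-\Phi(v)$ is the class of $\operatorname{pr}[\gamma]$, where $[\gamma]$ is the signed edge vector of any path from $v$ to $w$.

*Distances.* The representatives of $k(\Phi(w)-\Phi(v))$ are the vectors $\operatorname{pr}f$, where $f$ is an integral flow of value $k$ from $v$ to $w$. Thomson's principle, in the Pythagorean form used by Zhang et al. (2026), gives
$$\|\operatorname{pr}f\|^2=\|f\|^2-k^2M_{AG}(v,w).$$
Write $d=d_\Gamma(v,w)$. Integrality gives $\|f\|^2\ge\|f\|_1\ge kd$. Spreading a unit flow evenly over the bundles along a geodesic gives $M_{AG}(v,w)\le d/n$. Hence
$$\rho\big(k(\Phi(w)-\Phi(v))\big)^2\ge\tfrac12\,k\,d_\Gamma(v,w)\qquad(1\le k\le n/2).\tag{10}$$

*Fourier expansion.* Let $F$ map the Jacobian to a Hilbert space, with
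$$\rho(z-z')/D\le\|F(z)-F(z')\|\le\rho(z-z').$$
Let $\Lambda^*=\{\xi\in Z:\xi\cdot\Lambda\subset\mathbb Z\}$. Parseval's identity for normalized Haar measure gives weights $w_\xi\ge0$ with
$$\Psi(z):=\int\|F(y+z)-F(y)\|^2\,dy=\sum_{\xi\in\Lambda^*}w_\xi\sin^2(\pi\,\xi\cdot z).$$
We have $\rho^2/D^2\le\Psi\le\rho^2$. Letting $t\to0$ in $\Psi(tz)/t^2$ and using Fatou's lemma gives $\pi^2\sum_\xi w_\xi(\xi\cdot z)^2\le\|z\|^2$.

Decompose $Z=Z'\oplus Z''$ orthogonally. Here $Z'$ consists of the vectors with sum zero on each bundle, and $Z''$ consists of the cycles that are constant on each bundle. Write $\xi=\xi'+\xi''$ accordingly. Summing the last inequality over orthonormal bases of $Z'$ and $Z''$ gives
$$\pi^2\sum_\xi w_\xi\|\xi'\|^2\le nm_0,\qquad \pi^2\sum_\xi w_\xi\|\xi''\|^2\le m_0 .\tag{11}$$

*One bundle.* Fix $\xi\in\Lambda^*$ and a bundle from $v$ to $w$. For each edge $e$ of the bundle, $\xi_e=\xi\cdot\operatorname{pr}\mathbf 1_e$. So all these coordinates are congruent modulo $1$ to $\alpha=\xi\cdot(\Phi(w)-\Phi(v))$.

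Let $\beta$ be their mean and $\nu$ their variance. Let $t$ be the fractional part of $\beta-\alpha$. An integer-valued variable whose mean has fractional part $t$ has variance at least $t(1-t)$. Thus $\nu\ge t(1-t)$. We also have
$$\sin^2(\pi k\alpha)\le2\sin^2(\pi kt)+2\pi^2k^2\beta^2,\qquad \sum_{k\ge1}\frac{\sin^2(\pi kt)}{k^2}=\frac{\pi^2}2\,t(1-t).$$
Together these give
$$\sum_{k\le n/2}\frac{\sin^2(\pi k\alpha)}{k^2}\le\pi^2(\nu+2n\beta^2).$$
Summed over all bundles, the right side is $\pi^2(\|\xi'\|^2/n+2\|\xi''\|^2)$. By (11),
$$\operatorname*{avg}_{vw\in E(G_0)}\ \sum_{k\le n/2}\frac{\Psi\big(k(\Phi(w)-\Phi(v))\big)}{k^2}\le3 .$$

*Expansion.* For each $k$, apply (9) to the map $v\mapsto F(\,\cdot+k\Phi(v))$, with values in the Hilbert-valued $L_2$ space of the torus. The last average, now taken over all pairs, is at most $3C$. By (10) it is at least
$$\frac1{2D^2}\Big(\operatorname*{avg}_{v,w}d_\Gamma(v,w)\Big)\sum_{k\le n/2}\frac1k\ \ge\ \frac{c\log^2n}{D^2}.$$
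Therefore $D\ge c\log n$.

For a given large $g$, take the largest even $n$ with $3n^2/2\le g$, and attach unit loops until the genus is $g$. This multiplies the Jacobian orthogonally by circles, which cannot lower its distortion. Decreasing $c$ covers the remaining small $g$. ∎

### A.7 Zonotopal lattices

Let $W\subset\mathbb R^E$ be a subspace and let $\kappa\in\mathbb R^E_{>0}$. Let $Y$ be the Gaussian vector on $W$ with density proportional to $\exp(-\frac12\sum_e\kappa_ey_e^2)$, and put $X_e=\sqrt{\kappa_e}\,Y_e$. The covariance $\Pi$ of $X$ is the orthogonal projection onto $\operatorname{diag}(\sqrt\kappa)W$. Define
$$\eta(W)=\max\Big(1,\ \sup_\kappa\big\||\Pi|\big\|_{2\to2}\Big).$$
Rescaling coordinates by nonzero factors does not change $\eta$. By continuity, $\eta(W)$ also bounds $\||\Pi|\|_{2\to2}$ when some $\kappa_e$ vanish, provided the quadratic form remains positive definite on $W$.

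We use the following **localization theorem** of Gurel-Gurevich, Nachmias and Sachdeva (2026). For a weighted graph on $n\ge2$ vertices, the entrywise absolute value of the symmetric transfer-current matrix has operator norm $\mathcal O(\log n)$. In our notation, $\eta(W)=\mathcal O(\log n)$ when $W$ is the cut space. The earlier bound $\mathcal O(\log^2n)$ of Schild et al. (2018) would give Theorem 4.2 with exponent $13/2$.

**Lemma A.3 (Elimination).** *Let $W$ be a regular subspace, up to rescaling of coordinates. Let $T$ be one coordinate, or three coordinates forming a minimal support of a nonzero vector of $W^\perp$ (a triangle). Given positive weights outside $T$, the form*
$$q(y_T)=\min\Big\{\sum_{e\notin T}\kappa_ey_e^2:\ y\in W\text{ extends }y_T\Big\}$$
*equals $\sum_{t\in T}\kappa_ty_t^2$ for some $\kappa_t\ge0$.*

*Proof.* Only the triangle needs an argument. After rescaling, $W$ is regular and projects onto the plane $y_1+y_2+y_3=0$. The three squares $y_t^2$ form a basis of the quadratic forms on this plane, which defines the $\kappa_t$.

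Decompose a minimizing extension $y$ of $(1,1,-2)$ by (R1). Each $\{0,\pm1\}$-vector in the decomposition restricts on $T$ to $0$, $(1,0,-1)$ or $(0,1,-1)$. Grouping terms gives $y=y'+y''$, where $y'$ extends $(1,0,-1)$, $y''$ extends $(0,1,-1)$, and $y'_ey''_e\ge0$ for all $e$. Hence
$$q(1,1,-2)\ge q(1,0,-1)+q(0,1,-1).$$
This says $\kappa_3\ge0$. The other two weights are nonnegative by symmetry. ∎

**Lemma A.4 (Localization for regular spaces).** *Every regular $W\subset\mathbb R^E$ has $\eta(W)\le CL^2$.*

*Proof.* Direct sums make $\Pi$ block diagonal, so assume that the matroid with row space $W$ is connected.

*Decomposition.* A connected matroid is a tree of 2-sums of 3-connected minors (Oxley, 2011). A 3-connected regular matroid other than the ten-element matroid $R_{10}$ is a tree of 3-sums of graphic and cographic matroids. This is Seymour's theorem in the form of Aprile and Fiorini (2019, Theorem 6). Combining the two statements gives one tree with at most $m$ nodes. Each node carries a graphic matroid, a cographic matroid or $R_{10}$, on at most $m$ elements.

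In terms of row spaces, this has the following standard description. Each node carries a regular space. Adjacent nodes share one coordinate or a triangle $T$, and the shared sets are pairwise disjoint. After sign changes, the two spaces have the same projection to $\mathbb R^T$. Neither contains a nonzero vector supported in $T$.

The *sum* of a subtree is formed by taking all compatible families of vectors and forgetting the coordinates shared within the subtree. Peeling leaves shows that the forgotten coordinates are determined by the others. Every such sum represents a regular matroid. By unique representability it is a regular space up to rescaling, and the sum of the whole tree is $W$ up to rescaling.

Every node has $\eta\le\eta_*:=CL$. For graphic nodes this is the localization theorem. For cographic nodes it follows by passing to $I-\Pi$. For $R_{10}$ it follows from the Frobenius norm.

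*Induction.* We show that the sum of a subtree with $s$ nodes has $\eta\le(1+2\log_2s)\eta_*$. This holds for $s=1$. Otherwise choose a central node whose removal leaves branches with at most $s/2$ nodes each. Let $W_a\subset\mathbb R^{E_a\sqcup T_a}$ be the sum of branch $a$, where $T_a$ is the set it shares with the centre.

Fix $\kappa$, and extend the Gaussian vector $Y$ to the forgotten coordinates. Integrating out Gaussian variables replaces a quadratic form by its partial minimum. By Lemma A.3, the marginal of $Y$ on the central node is the Gaussian for nonnegative diagonal weights. Its normalized covariance $\Pi_0$ therefore satisfies $\||\Pi_0|\|\le\eta_*$.

Applying Lemma A.3 to the complement of branch $a$ gives the same description of the marginal on $W_a$. So the block of $|\Pi|$ on $E_a\times E_a$ has norm at most $\eta(W_a)$.

Conditionally on the central coordinates, the branches are independent, and their means are the minimizing extensions. Normalize $X_{T_a}$ using the central weights. The conditional mean of $X_{E_a}$ then has the same norm as $X_{T_a}$. So it equals $U_aX_{T_a}$ for a partial isometry $U_a$ of rank at most two. In particular, $\||U_a|\|\le\|U_a\|_F\le\sqrt2$.

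Let $U$ be block diagonal, with blocks $U_a$ and the identity on the remaining central coordinates. Outside the blocks $E_a\times E_a$ we have $\Pi=U\Pi_0U^\top$. Thus
$$\big\||\Pi|\big\|\le\big\||U|\,|\Pi_0|\,|U|^\top\big\|+\max_a\eta(W_a)\le2\eta_*+\max_a\eta(W_a),$$
which completes the induction. ∎

*Proof of Theorem 4.2.* Delete the coordinates that vanish on $Z$. Merge the coordinates that agree on $Z$ up to sign, adding their lengths. This preserves the torus and regularity. By (R3), now $L=\mathcal O(\log g)$. Put $\eta=\eta(Z^\perp)$, so that $\eta\le CL^2$ by Lemma A.4.

*Routings.* We pass from localization to routing as Goranci et al. (2023) do for graphs. Fix $x>0$. Given $\lambda>0$, put $\kappa_e=x_e/\lambda_e$ and $S=\operatorname{diag}(\sqrt\kappa)$. Let $\Pi$ be the orthogonal projection onto $SZ^\perp$.

Then $A=S\Pi S^{-1}$ is a projection with kernel $Z$, so it is a routing. With $v_e=\sqrt{\lambda_ex_e}$,
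$$\lambda\cdot|A|x=v^\top|\Pi|v\le\eta\,\lambda\cdot x .$$
Averages of routings are routings. Lemma A.1 therefore gives a routing with $|A|x\le5\eta x$.

*Ladders.* Given capacities $x^i$, choose such a routing $A_i$ for each level. Its rows lie in $Z^\perp$. Since $A_{i+1}A_i=A_{i+1}$,
$$A_{i+1}-A_i=(A_{i+1}-I)A_i ,$$
and the columns of $A_{i+1}-I$ lie in $Z$.

By (R1), row $e$ of $A_i$ is a conformal sum $\sum_kt_ku_k$ of positive multiples of cuts. For each term, put $(u_k,t_k\mathbf 1_e)$ in $\mathcal R_i$. If $i<i_1$, also put $(u_k,t_k(A_{i+1}-I)\mathbf 1_e)$ in $\mathcal C_i$. This is a ladder. By conformality, its load at level $i$ is
$$|A_i|x^i+|A_{i+1}-I|\,|A_i|x^i\le110\,\eta^2x^i ,$$
where the second term is absent at level $i_1$.

Thus $Z$ has $CL^4$-ladders. Theorem 3.6 gives distortion $\mathcal O(L^{9/2})=\mathcal O((\log g)^{9/2})$. ∎
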